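\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgg}{\log_2}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\Ent}{\mathrm H}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pmin}{p_{\min}}

\title{Gallager-Type Redundancy Bounds for Alphabetic Codes\\ and for Fano Coding Without Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The redundancy bounds of Gallager for Huffman codes and of Szewczyk for Fano codes equal the largest symbol probability plus a small constant. Both assume that the encoder may reorder the symbols. We prove bounds of this kind for codes that must keep an arbitrary given order. The largest probability is replaced by the variation $V=\sum_i|p_{i+1}-p_i|$.

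First, the expected length of an optimal $D$-ary alphabetic code exceeds that of an optimal $D$-ary prefix code by at most $(D-1)\Pi$, where $\Pi\le V/2$ is the total depth of all valleys of the list except the lowest. The factor $D-1$ is best possible for every $D$, and the inequality also holds when both codes obey the same length limit. Consequently an optimal binary alphabetic code has redundancy at most $\sigma+V$, where $\sigma\approx0.0861$ is Gallager's constant.

Second, Fano's binary splitting rule, applied to any unsorted list, has redundancy at most $U(V)$ for an explicit piecewise linear function with $U(V)\le\min\{\sigma+4V,\ 0.1453+V\}$. Over sources whose variation tends to $v$, the limiting worst case is exactly $U(v)$ for $v=0$ and for $\tfrac23\le v\le2$. It is within $0.06$ bits of $U(v)$ for the other values of $v$.
\end{abstract}

\section{Introduction}\label{sec:intro}

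\subsection{Order-preserving codes and their redundancy}

Let $\bp=(p_1,\dots,p_n)$ be a list of symbol probabilities, with largest entry $\pmax$ and smallest entry $\pmin$. The redundancy of a binary prefix code is its expected length minus the entropy. Gallager \cite{Gallager78} showed that the Huffman code \cite{Huffman52} has redundancy at most $\pmax+\sigma$, where
\[
  \sigma:=1-\lgg e+\lgg\lgg e\approx0.0861 .
\]
Fano's method \cite{Fano49} sorts the list and then cuts it recursively into two parts of nearly equal mass. Szewczyk \cite{Szewczyk26} recently proved that its redundancy is below $\pmax+C$, where
\[
  C:=4-\tfrac53\lgg5\approx0.1301 .
\]

In searching by comparisons and in order-preserving compression the list cannot be sorted. The code has to be \emph{alphabetic}: its codewords must appear in the given order of the symbols. Optimal binary alphabetic codes are found by the Hu--Tucker algorithm \cite{HuTucker71}, and Itai \cite{Itai76} treated the $D$-ary and length-limited cases. Fano's rule without the sorting step gives the weight-balanced tree of Rissanen \cite{Rissanen73}.

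The classical redundancy bounds for these codes are much larger than Gallager's. Gilbert and Moore \cite{GilbertMoore59} proved the bound $2$ for optimal alphabetic codes, and Horibe \cite{Horibe77} proved $2-(n+2)\pmin$ for weight-balanced trees. After work of Nakatsu \cite{Nakatsu91} and Yeung \cite{Yeung91}, Dagan, Filmus, Gabizon, and Moran \cite{Dagan17} gave the bound
\begin{equation}\label{eq:old}
  2-p_1-p_n-\sum_{i<n}\min(p_i,p_{i+1})\ =\ 1+\frac{V-p_1-p_n}{2},
  \qquad V:=\sum_{i<n}|p_{i+1}-p_i| ,
\end{equation}
for optimal alphabetic codes. Bruno, De~Prisco, De~Santis, and Vaccaro \cite{Bruno24} improved the terms in $p_1$ and $p_n$. The survey \cite[Section~6]{Bruno25} describes this line of work. For a long and nearly uniform list, \eqref{eq:old} is about one bit.

The closest earlier result to ours compares alphabetic codes with Huffman codes directly. Yeung \cite{Yeung91} turned the Huffman lengths into the lengths of an alphabetic code by adding one bit at each interior local minimum of the length sequence, and Baer \cite{Baer10} added a pruning step. The guarantee of this construction charges the whole probability of one symbol for each such minimum. It is good for lists with few peaks, but it need not be small when $V$ is small. For example, if the list is proportional to $2^k$ repetitions of $(1,1+\eta,1)$ with small $\eta>0$, the charge is about $\tfrac13$.

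\subsection{Main result}

Put $\Pi:=\tfrac12(V-p_1-p_n)+\pmin$. This number is the total depth of all valleys of the list except the lowest (Section~\ref{ss:pers}). In the example above it is less than $\eta/3$. We prove the following for lists in arbitrary order.
\begin{itemize}
\item Requiring a $D$-ary prefix code to be alphabetic raises the optimal expected length by at most $(D-1)\Pi$. This also holds under a common limit on the codeword lengths (Theorem~\ref{thm:order}). The factor $D-1$ is best possible.
\item An optimal binary alphabetic code satisfies \eqref{eq:old} with the term $1$ replaced by $\sigma+\pmax$. In particular its redundancy is at most $\sigma+V$ (Theorem~\ref{thm:alph}).
\item Fano's binary rule without sorting has redundancy at most $U(V)$, where $U$ has three linear pieces and $U(0)=\sigma$ (Theorem~\ref{thm:fano}).
\item Over sources with $V\to v$, the limiting worst case of Fano's rule is $U(v)$ for $v=0$ and for $\tfrac23\le v\le2$ (Theorem~\ref{thm:exact}). At $v=\tfrac23$ it is exactly $v+C$, with Szewczyk's constant $C$. For $0<v<\tfrac23$ we determine it only to within $0.06$.
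\end{itemize}

\subsection{Motivation}

A small $\pmax$ does not give a small redundancy when the order is fixed. Placing a tiny probability after each symbol of a uniform source costs an alphabetic code a full bit. Accordingly, the method of \cite{Szewczyk26} was not expected there to extend to unsorted lists.

However, the induction in \cite{Szewczyk26} bounds a sorted block in terms of its first entry minus a multiple of its last entry. For a sorted list, the first entry minus the last is the variation. This suggests that the term $\pmax$ in a Gallager-type bound stands for the variation, and that sorting matters because it makes the variation small. Our results confirm this for optimal alphabetic codes and for Fano's rule.

\subsection{Organization}

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:splits} gives two facts about Fano splits. Section~\ref{sec:main} states the theorems. Sections~\ref{sec:order} and~\ref{sec:alph} treat optimal codes, and Sections~\ref{sec:small} and~\ref{sec:large} treat Fano's rule. Section~\ref{sec:disc} contains the lower bounds and open questions. The appendix lists the numerical values used.

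\section{Model}\label{sec:model}

\subsection{Codes, length, redundancy}

A \emph{list} is a finite sequence of positive numbers, and its \emph{mass} is their sum. A \emph{source} is a list of mass one with $n\ge2$ entries. It need not be sorted. A \emph{block} $B$ is a run of consecutive entries. We write $M_B$ for its mass and $V_B$ for the sum of the absolute differences of adjacent entries inside it.

A $D$-ary prefix code is a rooted ordered tree with one leaf per symbol and at most $D$ children per node. The length $\ell_i$ is the depth of leaf $i$. The code is \emph{alphabetic} if the leaves are $1,\dots,n$ from left to right. The redundancy of a binary code is $\sum_ip_i\ell_i-\Ent(\bp)$, where $\Ent(\bp)=-\sum_ip_i\lgg p_i$.

\begin{definition}[Fano's rule without sorting]\label{def:fano}
Start from the whole list. Cut each block with at least two entries into two nonempty blocks, its children, so that the \emph{imbalance}, the absolute difference of their masses, is least. Ties may be broken in any way.
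\end{definition}

We write $R_H$, $R_A$ and $R_F$ for the redundancies of a binary Huffman code, of an optimal binary alphabetic code, and of a code from Definition~\ref{def:fano}.

\subsection{Variation and persistence}\label{ss:pers}

For a list $\bw$ let $c_{\bw}(\theta)$ be the number of maximal runs of entries smaller than $\theta$. Define
\begin{equation}\label{eq:Pi}
  \Pi(\bw):=\int_0^\infty\bigl(c_{\bw}(\theta)-1\bigr)^+\,d\theta ,
\end{equation}
where $t^+=\max(t,0)$. In the language of \cite{ELZ02}, this is the total persistence of the components of the sublevel sets, without the component that never dies.

\begin{lemma}\label{lem:Pi}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Every source has $\Pi=\tfrac12(V-p_1-p_n)+\pmin\le V/2$.
\item[\textup{(ii)}] Deleting an entry does not increase $\Pi$. Adding at either end an entry that is at least as large as all others does not change $\Pi$.
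\item[\textup{(iii)}] If $z$ is a largest entry of $\bw=(\bu,z,\bv)$ and $\bu,\bv$ are nonempty, then
\[
  \Pi(\bw)=\Pi(\bu)+\Pi(\bv)+z-\max(\min\bu,\min\bv).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integrand equals
\[
  \#\{i:p_i<\theta\}-\#\{i<n:\max(p_i,p_{i+1})<\theta\}-\mathbf 1[\pmin<\theta].
\]
So $\Pi=\sum_{i<n}\max(p_i,p_{i+1})-1+\pmin$. Now use $2\max(a,b)=a+b+|a-b|$.

(ii) A deletion never splits a run. Adding a largest entry $z$ at an end changes no run for $\theta\le z$, and the integrand is zero for $\theta>z$.

(iii) For $\theta>z$ all three integrands vanish. For $\theta\le z$ we have $c_{\bw}=c_{\bu}+c_{\bv}$. So the integrand of $\bw$ exceeds the sum of the other two by one if $c_{\bu}$ and $c_{\bv}$ are both positive, and equals it otherwise.
\end{proof}

\subsection{Recursion}

Let $h$ be the binary entropy function, and put
\[
  g(a,b):=(a+b)\Bigl(1-h\Bigl(\frac a{a+b}\Bigr)\Bigr)=a\lgg\frac{2a}{a+b}+b\lgg\frac{2b}{a+b}.
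\]
For a node $B$ of a full binary code tree let $R_B:=\sum_{i\in B}p_i\bigl(\ell_i^B+\lgg(p_i/M_B)\bigr)$, where $\ell_i^B$ is the depth of leaf $i$ below $B$. This is zero at a leaf and equals the redundancy at the root. If $B$ has children $B'$ and $B''$, then substitution gives the standard recursion (see \cite[Lemma~1]{Szewczyk26})
\begin{equation}\label{eq:rec}
  R_B=g(M_{B'},M_{B''})+R_{B'}+R_{B''}.
\end{equation}

\begin{lemma}\label{lem:g}
The function $g$ is symmetric, convex and homogeneous of degree one, and $g(a,a)=0$. Moreover:
\begin{enumerate}
\item[\textup{(i)}] For $a\ge b$ we have $\partial g/\partial a=\lgg\frac{2a}{a+b}\in[0,1]$. In particular $g(a,b)\le a-b$.
\item[\textup{(ii)}] For fixed $d\ge0$, the value $g(b+d,b)$ is nonincreasing in $b$.
\item[\textup{(iii)}] We have $g(a,b)\le\frac{(a-b)^2}{a+b}$. If $b\le a\le2b$, then $g(a,b)\le\frac34\cdot\frac{(a-b)^2}{a+b}$.
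\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is convex because it is the perspective of the convex function $1-h$. Part (i) follows by differentiation. The derivative in (ii) is $\lgg\bigl(4b(b+d)/(2b+d)^2\bigr)\le0$. For (iii), put $t=|a-b|/(a+b)$. The power series of $h$ gives
\begin{equation}\label{eq:series}
  g(a,b)=\frac{(a-b)^2}{a+b}\sum_{j\ge1}\frac{t^{2j-2}}{2j(2j-1)\ln2}.
\end{equation}
The sum increases with $t$. It equals $1$ at $t=1$, and it equals $3g(2,1)<\tfrac34$ at $t=\tfrac13$.
\end{proof}

\subsection{Constants and the balanced tree}

We use the constants
\begin{equation}\label{eq:consts}
\begin{aligned}
  \gamma_1&:=g(2,1)=5-3\lgg3\approx0.245112, &\qquad \delta&:=\gamma_2-\tfrac12\gamma_1\approx0.022691,\\
  \gamma_2&:=g(3,2)=7+3\lgg3-5\lgg5\approx0.145247, & \kappa&:=\gamma_1-\gamma_2\approx0.099865 .
\end{aligned}
\end{equation}
They satisfy $\delta+\kappa=\gamma_2-\delta=\gamma_1/2$ and $\gamma_1+\gamma_2=3C$. Gallager's constant is
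\begin{equation}\label{eq:sigma}
  \sigma=\max_{y>0}\,(\lgg y+2-2y),
\end{equation}
with the maximum at $y=1/(2\ln2)$.

A binary tree is \emph{balanced} if at every internal node the leaf counts of the two children differ by at most one. It is well known that such a tree with $N$ leaves has the least possible mean leaf depth, namely
\begin{equation}\label{eq:sN}
  s_N=k+2-\frac{2^{k+1}}N\qquad(2^k\le N\le2^{k+1}).
\end{equation}
Taking $y=2^k/N$ in \eqref{eq:sigma} gives $s_N-\lgg N\le\sigma$.

\section{Properties of Fano Splits}\label{sec:splits}

Part (i) of the next lemma is the form of \cite[Lemma~4]{Szewczyk26} that remains true without sorting.

\begin{lemma}\label{lem:split}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Let $W$ and $W'$ be the children of a node, in either order, and let $e$ be the entry of $W$ next to the cut. Then $M_W-e\le M_{W'}$.
\item[\textup{(ii)}] Suppose that an interior entry $z$ of a block has mass $A$ on one side and mass $A'$ on the other, with $|A-A'|<z$. Then the cut is next to $z$, and $z$ joins a side of mass $\min(A,A')$.
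\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $W$ has at least two entries and $d:=M_W-M_{W'}>e$. Moving $e$ across the cut would give the smaller imbalance $|d-2e|$.

(ii) The left mass minus the right mass increases with the position of the cut and changes sign across $z$. So the best cut is next to $z$. If $z$ joins the side of mass $A$, the imbalance is $z+A-A'$, and otherwise it is $z+A'-A$.
\end{proof}

At an internal node of a Fano tree we use the following notation. The children have masses $X\ge Y$, and their entries next to the cut are $x$ and $y$, respectively. We put $d:=X-Y$ and $J:=|x-y|$. Then
\begin{equation}\label{eq:node}
  d\le x,\qquad y\le Y,
\end{equation}
and the variation of the node is $J$ plus the variations of its children.

\section{Main Results}\label{sec:main}

\subsection{Optimal alphabetic codes}

\begin{theorem}\label{thm:order}
Let $D\ge2$, let $\Lambda$ be a positive integer or $\infty$, and let $\bp$ be a source with $n\le D^\Lambda$ symbols. Among $D$-ary codes with all lengths at most $\Lambda$, let $L_P$ be the least expected length of a prefix code and $L_A$ that of an alphabetic code. Then
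\[
  L_P\ \le\ L_A\ \le\ L_P+(D-1)\,\Pi(\bp).
\]
\end{theorem}

\begin{theorem}\label{thm:alph}
Every source satisfies
\[
  R_A\ \le\ \sigma+\pmax-\pmin+\Pi\ =\ \sigma+\pmax+\frac{V-p_1-p_n}2\ \le\ \sigma+V .
\]
\end{theorem}

\subsection{Fano's rule}

Define
\[
  U_1(v):=\sigma+4v,\qquad U_2(v):=\gamma_2+(1-\delta)v,\qquad U_3(v):=\gamma_1+\bigl(1-\tfrac12\gamma_1\bigr)v,
\]
and $U:=\min(U_1,U_2,U_3)$. The pieces change at $v\approx0.0196$ and at $v=1$.

\begin{theorem}\label{thm:fano}
Every source satisfies $R_F\le U(V)$, however ties are broken.
\end{theorem}

\subsection{Exactness}

For $v\in[0,2]$ let $F(v)$ be the largest limit of $R_F$ along sequences of sources with $V\to v$.

\begin{theorem}\label{thm:exact}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] For every $D\ge2$ and $\Lambda\ge2$, some source with $\Pi>0$ has $L_A=L_P+(D-1)\Pi$.
\item[\textup{(b)}] For every $t\in[0,1]$ there are sources with $\pmax\to0$, $\Pi\to t$ and $R_A\to\sigma+t$. There are also sources with $0<V\to0$ and $R_A=\sigma+V-O(V^2)$.
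\item[\textup{(c)}] We have $F(v)=U(v)$ for $v=0$ and for $\tfrac23\le v\le2$. In particular $F(\tfrac23)=\tfrac23+C$. For $0<v<\tfrac23$ we have $U(v)-0.06<F(v)\le U(v)$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the proofs}

Theorem~\ref{thm:order} is proved for forests. We cut the list at or near its largest entry and round the Kraft sums of the two parts to integers. The rounding costs at most $D-1$ times the decrease of $\Pi$ given by Lemma~\ref{lem:Pi}(iii). Theorem~\ref{thm:alph} then follows from a slight refinement of Gallager's argument.

For $U_1$ we show that a nearly constant block has a balanced tree, and that the variation pays for all nodes above such blocks. The piece $U_3$ is a bound on each term of \eqref{eq:rec} separately. For $U_2$ each symbol passes a credit from one of its two adjacent cuts to the other. This pays for all but one kind of node, and the deficit of such a node is covered by a surplus below it.

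\section{The Cost of the Order Constraint}\label{sec:order}

Let $\bw$ be a list with $n\le mD^\Lambda$ entries, where $m\ge1$ is an integer and $\Lambda\ge0$. An integer vector $\ell$ is \emph{feasible} for $(m,\Lambda)$ if $0\le\ell_i\le\Lambda$ and its \emph{Kraft sum} $\sum_iD^{-\ell_i}$ is at most $m$. Its \emph{cost} is $\sum_iw_i\ell_i$. Let $P(\bw,m,\Lambda)$ be the least cost of a feasible vector. Let $A(\bw,m,\Lambda)$ be the least cost of the leaf depths of an ordered forest of at most $m$ $D$-ary trees of height at most $\Lambda$, with leaves $1,\dots,n$ from left to right. By Kraft's inequality, Theorem~\ref{thm:order} follows from the case $m=1$ of the next statement.

\begin{proposition}\label{prop:forest}
$A(\bw,m,\Lambda)\le P(\bw,m,\Lambda)+(D-1)\Pi(\bw)$.
\end{proposition}

\begin{proof}
We use induction on $n$, for all $m$ and $\Lambda$ at once. An empty list needs no tree and has cost zero. Let $\ell$ be an optimal feasible vector, and write $\bw=(\bu,z,\bv)$ with $z$ a largest entry. After exchanging two lengths we may assume that $z$ has the smallest length $k$.

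The vector $\ell-k$ is optimal for $(mD^k,\Lambda-k)$, because adding $k$ to a better vector would improve $\ell$. Also, any ordered forest of at most $mD^k$ trees can be attached at depth $k$ below at most $m$ roots. So it suffices to treat the case $k=0$.

Let $K_u$ and $K_v$ be the Kraft sums of $\bu$ and $\bv$, so that $K_u+K_v\le m-1$. Put $m_u=\lceil K_u\rceil$ and $m_v=\lceil K_v\rceil$. If $m_u+m_v\le m-1$, we let $z$ be a tree by itself and apply the induction hypothesis to $\bu$ and $\bv$ with $m_u$ and $m_v$ trees. This suffices because $\Pi(\bu)+\Pi(\bv)\le\Pi(\bw)$.

Otherwise $m_u+m_v=m$, and
\[
  K_u=m_u-1+\alpha,\qquad K_v=m_v-1+\beta,\qquad \alpha,\beta>0,\qquad\alpha+\beta\le1 .
\]
In particular each of $\bu$ and $\bv$ contains a positive length, so $\Lambda\ge1$. By symmetry assume $\min\bu\le\min\bv=:b$. We claim that $\bw$ can be cut into two nonempty parts, and lengths at most $\Lambda$ can be assigned, so that the following hold.
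\begin{enumerate}
\item[(1)] The Kraft sums of the left and right parts are at most $m_u$ and $m_v$.
\item[(2)] After some entries are raised to $z$, the values of $\Pi$ for the two parts have sum at most $\Pi(\bu)+\Pi(\bv)$.
\item[(3)] With the raised entries, the total cost exceeds that of $\ell$ by at most $(D-1)(z-b)$.
\end{enumerate}
Given the claim, we apply the induction hypothesis to both parts and place the two forests side by side. Restoring the raised entries cannot increase the cost. Lemma~\ref{lem:Pi}(iii) then completes the induction. In each case below, (2) follows from Lemma~\ref{lem:Pi}(ii).

\medskip\noindent\textit{Case $D=2$.}
Give $z$ length $1$. Join it to $\bu$ if $\alpha\le\tfrac12$. Otherwise $\beta<\tfrac12$, and we join it to $\bv$. Either way (1) holds, and the Kraft sum of the right part is strictly below $m_v$. This sum is a multiple of $2^{-l}$, where $l\ge1$ is the largest length in $\bv$. So we may shorten one entry of $\bv$ from $l$ to $l-1$, which saves at least $b$. The cost rises by at most $z-b$.

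\medskip\noindent\textit{Case $D\ge3$ and $z\ge2b$.}
One of $\alpha,\beta$ is at most $\tfrac12$. Give $z$ length $1$ and join it to that side. The cost rises by $z\le2(z-b)\le(D-1)(z-b)$.

\medskip\noindent\textit{Case $D\ge3$ and $z<2b$.}
Let $e$ be the number of entries of $\bv$ of length at least $2$. Then $e\le1$. Indeed, shortening two such entries by one and giving $z$ length $1$ would change the Kraft sum by at most $2(D-1)D^{-2}-(D-1)D^{-1}<0$ and the cost by at most $z-2b<0$.

Let $r$ be the number of entries of $\bv$ of length $1$, and let $j\in\{0,\dots,D-1\}$ be the remainder of $r$ modulo $D$. Then $j/D\le\beta<(j+1)/D$. If $e=1$, shorten the long entry to length $1$, which saves at least $b$. Now all lengths in $\bv$ are $0$ or $1$, exactly $r+e$ of them are $1$, and the Kraft sum of $\bv$ is $m_v-1+(j+e)/D$.

If $j=0$, then $e=1$ because $\beta>0$. We join $z$ to $\bv$ with length $1$. Then (1) holds, and the cost has risen by at most $z-b$.

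Let $j\ge1$. The left part consists of $\bu$, $z$, and the first $j-1$ entries of $\bv$. We raise these $j-1$ entries to $z$ and give all $j$ copies of $z$ length $1$. This costs $jz$, and the Kraft sum is at most $m_u$ because $\alpha+j/D\le1$.

The right part is the rest of $\bv$. It contains at least $r+e-(j-1)\ge1$ entries of length $1$. We keep length $1$ on exactly that many of them and give all other entries of the right part length $0$. The number of zero lengths is then the same as it was in $\bv$, so the Kraft sum is $m_v-1+(1+e)/D$. Compared with $\bv$, we pay for $j-1$ fewer entries, which saves at least $(j-1)b$. If $e=0$, we can change one more length from $1$ to $0$ and save at least $b$ more. So the total saving is at least $jb$ for both values of $e$, and the cost rises by at most $j(z-b)\le(D-1)(z-b)$.
\end{proof}

\section{Optimal Binary Alphabetic Codes}\label{sec:alph}

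The following lemma is Gallager's argument \cite{Gallager78}, arranged so that it keeps the term $-\pmin$.

\begin{lemma}\label{lem:gallager}
Every source satisfies $R_H\le\sigma+\pmax-\pmin$.
\end{lemma}

\begin{proof}
We use two facts. In an optimal tree no node is heavier than a node of smaller depth, since otherwise the two subtrees could be exchanged. A Huffman tree also has the sibling property \cite{Gallager78}: its nodes other than the root can be listed by nonincreasing mass so that siblings are adjacent.

Let $k\ge1$ be the smallest depth of a leaf. Let $\bq$ be the list of the $2^k$ masses at depth $k$, with minimum $q_-$ and maximum $q_+$. All deeper nodes have masses in $[\pmin,q_-]$. By the sibling property, the differences between deeper siblings have sum at most $q_--\pmin$. So \eqref{eq:rec} and Lemma~\ref{lem:g}(i) give
\begin{equation}\label{eq:top}
  R_H\le k-\Ent(\bq)+q_--\pmin .
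\end{equation}

Put $\lambda=q_+/2$. At most one entry of $\bq$ is below $\lambda$. Otherwise we could make two such nodes siblings without changing the cost, and their parent would be lighter than the deeper node of mass $q_+$. For $q\in[\lambda,2\lambda]$, convexity gives $q\lgg(q/\lambda)\le2(q-\lambda)$. For $q<\lambda$ we have $q\lgg(q/\lambda)\le0=2(q-\lambda)+(q_+-2q)$. Summing over $\bq$ and using \eqref{eq:sigma} with $y=2^k\lambda$ gives
\[
  k-\Ent(\bq)\le\sigma+(q_+-2q_-)^+ .
\]
If $q_+$ is the mass of an internal node, then $q_+\le2q_-$. Otherwise $q_+\le\pmax$. Also $q_-\le\pmax$, because there is a leaf at depth $k$. Hence $(q_+-2q_-)^+\le\pmax-q_-$, and the lemma follows from \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alph}]
Theorem~\ref{thm:order} with $D=2$ and $\Lambda=\infty$ gives $R_A\le R_H+\Pi$. Apply Lemmas~\ref{lem:gallager} and~\ref{lem:Pi}(i). The last inequality follows from $V\ge(\pmax-p_1)+(\pmax-p_n)$.
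\end{proof}

\section{Fano's Rule for Small Variation}\label{sec:small}

Let $\mu_B$ be the largest entry of a node $B$ of a Fano tree. Call $B$ \emph{flat} if $M_BV_B<\mu_B^2$. Every leaf is flat.

\begin{lemma}\label{lem:flat}
A flat node satisfies $R_B\le\sigma M_B+V_B$.
\end{lemma}

\begin{proof}
We omit the index $B$. Let $N$ be the number of entries and $\nu$ the smallest entry. For $N\le2$ we have $R\le V$ by Lemma~\ref{lem:g}(i). Let $N\ge3$ and $m=\lfloor N/2\rfloor$. Then
\begin{equation}\label{eq:flat}
  mV<\nu .
\end{equation}
Indeed, if $\nu\le mV$, then $\mu\le\nu+V$ gives $\mu(\mu-V)\le(\nu+V)\nu\le(m+1)V\nu\le(N-1)V\nu$. Hence $\mu^2\le(\mu+(N-1)\nu)V\le MV$, a contradiction.

Every block inside $B$ inherits \eqref{eq:flat}, with its own $m$, $V$ and $\nu$. In such a block the masses of the first $m$ and the last $m$ entries differ by at most $mV<\nu$. So for even $N$ the cut is in the middle, and for odd $N$ Lemma~\ref{lem:split}(ii) applies to the middle entry. The tree below $B$ is therefore balanced.

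We show by induction on $N$ that every node satisfying \eqref{eq:flat} has
\begin{equation}\label{eq:Gamma}
  \Gamma:=\sum_ip_i(\ell^B_i-s_N)\le\Bigl(\frac12-\frac1N\Bigr)V .
\end{equation}
For $N=1$ both sides vanish. For $N=2m$ we have $s_N=1+s_m$, so $\Gamma$ is the sum of its values at the children, and \eqref{eq:Gamma} follows.

Let $N=2m+1$. Let $z$ be the middle entry, and let $A\le A'$ be the masses on its two sides. The children have masses $A+z$ and $A'$. By induction their values of $\Gamma$ have sum at most $(\tfrac12-\tfrac1{m+1})V$. Since $N(s_N-1)=(m+1)s_{m+1}+ms_m$, the value of $\Gamma$ at the node exceeds this sum by
\begin{equation}\label{eq:extra}
  \frac{s_{m+1}-s_m}{N}\,\bigl(m(A+z)-(m+1)A'\bigr).
\end{equation}
By \eqref{eq:sN}, $0\le s_{m+1}-s_m\le2/(m+1)$. Since $A\le A'$,
\[
  m(A+z)-(m+1)A'\ \le\ mz-A'\ \le\ \frac{(mz-A)+(mz-A')}2\ \le\ \frac{mV}2 .
\]
The last step holds because $(z-a)+(z-a')\le V$ for entries $a,a'$ on opposite sides of $z$. So \eqref{eq:extra} is at most $\frac{mV}{(m+1)N}=(\tfrac1{m+1}-\tfrac1N)V$, which proves \eqref{eq:Gamma}.

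Finally, with $\bar p=M/N$,
\[
  R=M(s_N-\lgg N)+\Gamma+\sum_ip_i\lgg(p_i/\bar p).
\]
The first term is at most $\sigma M$. By Taylor's formula and \eqref{eq:flat}, the last sum is at most
\[
  \frac{\sum_i(p_i-\bar p)^2}{2\nu\ln2}\ \le\ \frac{NV^2}{8\nu\ln2}\ \le\ \frac{NV}{5m}\ \le\ \Bigl(\frac25+\frac1N\Bigr)V .
\]
Adding \eqref{eq:Gamma} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:U1}
A node that is not flat satisfies $R_B\le\sigma M_B+4V_B-\frac{3\mu_B^2}{2M_B}$. Consequently $R_F\le U_1(V)$ for every source.
\end{proposition}

\begin{proof}
We use induction on the size of $B$, and write $\mu=\mu_B$ and $M=M_B=X+Y$. If both children are flat, then Lemma~\ref{lem:flat}, Lemma~\ref{lem:g}(iii) and $d\le\mu$ give $R_B\le\sigma M+V_B+\mu^2/M$. This suffices because $\mu^2/M\le V_B$.

Suppose that some child is not flat. For a child $W$ put $\Theta_W:=\sigma M_W+4V_W-R_W$. Then $\Theta_W\ge3V_W$ if $W$ is flat, and $\Theta_W\ge3\mu_W^2/(2X)$ otherwise. We claim that the two children $W,W'$ satisfy
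\begin{equation}\label{eq:Theta}
  \Theta_W+\Theta_{W'}+3J\ \ge\ \frac{3\mu^2}{2X}.
\end{equation}
This is clear if $\mu$ occurs in a child that is not flat. Otherwise $\mu$ occurs in a flat child $W'$, and $W$ is not flat. Then $\mu_W\le\mu\le X$ gives
\[
  \frac{3(\mu^2-\mu_W^2)}{2X}\le3(\mu-\mu_W)\le3(V_{W'}+J),
\]
and \eqref{eq:Theta} follows.

By \eqref{eq:rec} and \eqref{eq:Theta} it remains to show $g(X,Y)\le J+\frac32\mu^2(\frac1X-\frac1M)$. By \eqref{eq:node}, the right side is at least
\[
  (d-Y)^++\frac{3d^2Y}{2XM}.
\]
If $d\le Y$, then $X\le2Y$, and this is at least $3d^2/(4M)\ge g(X,Y)$ by Lemma~\ref{lem:g}(iii). If $d>Y$, then $d/X\ge\tfrac12$ and $d/M\ge\tfrac13$. So it is at least $(d-Y)+Y/4$, while $g(X,Y)\le(d-Y)+\gamma_1Y$ by Lemma~\ref{lem:g}(i) and $\gamma_1<\tfrac14$.

The bound $U_1$ follows by applying this statement or Lemma~\ref{lem:flat} at the root.
\end{proof}

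\section{Fano's Rule for Larger Variation}\label{sec:large}

\subsection{The piece $U_3$}

We charge each node to the two entries next to its cut, an idea that goes back to Horibe \cite{Horibe77}.

\begin{proposition}\label{prop:U3}
Every source satisfies $R_F\le V+\gamma_1\sum_{i<n}\min(p_i,p_{i+1})\le U_3(V)$.
\end{proposition}

\begin{proof}
At an internal node put $u=\min(x,y)\le Y$. By \eqref{eq:node} and Lemma~\ref{lem:g},
\[
  g(X,Y)\le g(Y+x,Y)\le g(Y+u,Y)+J\le g(2u,u)+J=\gamma_1u+J .
\]
Each pair of adjacent entries is separated at exactly one node. Now sum over the nodes and use $\sum_{i<n}\min(p_i,p_{i+1})\le1-V/2$.
\end{proof}

\subsection{Credits and surpluses}

Put $c:=1-\delta$. We denote a symbol and its probability by the same letter. Let $a$ be a symbol whose parent has mass $m$. Its \emph{credit} is
\[
  \rho(a):=\begin{cases}
    \delta a+\kappa a & \text{if the sibling of $a$ is a leaf},\\
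    \delta a+\min\{\kappa a,\ \gamma_1|m-3a|\} & \text{otherwise}.
  \end{cases}
\]
Thus $\delta a\le\rho(a)\le\gamma_1a/2$. The \emph{surplus} $s$ of an internal node is $cJ-g(X,Y)$ plus one term for each child. A child that is a leaf $a$ contributes $\gamma_2a-\rho(a)$. An internal child contributes the credit of its symbol next to the cut.

Let $\Sigma(B)$ be the sum of the surpluses in the subtree of $B$, with $\Sigma=0$ at a leaf. Suppose that $B$ is internal, with end symbols $a$ and $a'$. The credit of any other symbol of $B$ is subtracted at its parent and added at its other adjacent cut. Hence
\begin{equation}\label{eq:Sigma}
  \Sigma(B)=cV_B+\gamma_2M_B-R_B-\rho(a)-\rho(a').
\end{equation}
So the bound $U_2$ follows if $\Sigma\ge0$ at the root.

We need two lower bounds on credits. Define
\begin{align*}
  f_q(t)&:=\delta t+\min\{\kappa t,\ \gamma_1(3t-q)^+\},\\
  \Phi_q(t)&:=\delta t+\min\{\kappa t,\ \gamma_1|q-3t|,\ \tfrac12\gamma_1(5t-q)^+\}.
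\end{align*}
Both functions are Lipschitz in $t$ with constant $\delta+3\gamma_1<c$. The function $f_q$ is nondecreasing, and by \eqref{eq:consts},
\begin{equation}\label{eq:full}
  f_q(t)=\gamma_1t/2\qquad\text{for }t\ge0.39\,q .
\end{equation}

\begin{lemma}\label{lem:credit}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If the parent of $a$ has mass at most $q$, then $\rho(a)\ge f_q(a)$.
\item[\textup{(ii)}] If $a$ is an end symbol of an internal node of mass $q$, then $\rho(a)\ge\Phi_q(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. So is (ii) if the sibling of $a$ is a leaf or if the node is the parent $S$ of $a$. In the remaining case let $b$ be the other end of $S$. It lies in the sibling of $a$ and is not next to $a$, so $b\le a$ by Lemma~\ref{lem:split}(i). The sibling of $S$ is next to $b$, so by the same lemma it has mass at least $M_S-a$. Hence $q\ge2M_S-a$, that is, $3a-M_S\ge(5a-q)/2$.
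\end{proof}

\begin{lemma}\label{lem:local}
An internal node has $s\ge0$ unless both children are internal and $4.7x<Y<7.5x$.
\end{lemma}

\begin{proof}
\emph{Two leaves.} Here $s=cJ-g(x,y)+\delta(x+y)\ge J-g(x,y)\ge0$.

\emph{One leaf.} Let $a$ be the leaf. Let the other child have mass $q$, and let $b$ be its symbol next to $a$. By Lemma~\ref{lem:credit}(i) it suffices to show
\[
  G:=c|a-b|+f_q(b)+\gamma_2a-g(q,a)\ \ge\ \delta a+\min\{\kappa a,\ \gamma_1|q-2a|\}.
\]
If $q\le a$, then $g(q,a)\le a-b$, so $G\ge(\gamma_2-\delta)a=(\delta+\kappa)a$.

If $a<q\le2a$, the Lipschitz bound and \eqref{eq:full} give $c|a-b|+f_q(b)\ge\gamma_1a/2$. By convexity $g(q,a)\le\gamma_1(q-a)$. So $G\ge\delta a+\gamma_1(2a-q)$.

If $q>2a$, then $b\ge q-a>q/2$, so $f_q(b)=\gamma_1b/2$. Since $c+\gamma_1/2=1+\kappa$,
\[
  G\ge\delta a+(1+\kappa)(q-2a)-\bigl(g(q,a)-g(2a,a)\bigr).
\]
The last bracket is at most $q-2a$, which suffices for $q\ge3a$. For $q<3a$ it is at most $(q-2a)\lgg\tfrac32$, which suffices because $1+\kappa-\lgg\tfrac32>\gamma_1$.

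\emph{Two internal children.} Scale so that $x=1$. Then $0\le d\le1$. If $Y<1$, then $X<2$, so $\rho(x)=\gamma_1/2$. Since $y\le Y$, also $\rho(y)+cJ\ge f_Y(Y)+c(1-Y)=\gamma_1Y/2+c(1-Y)$. Moreover $g(X,Y)\le\gamma_1Y+(1-Y)$. Together these give $s\ge\kappa(1-Y)$.

Let $Y\ge1$, and put $\psi(q):=\Phi_q(1)-\delta\ge0$. By Lemma~\ref{lem:credit}(ii) and the Lipschitz bound,
\[
  s\ \ge\ 2\delta+\psi(X)+\psi(Y)-g(X,Y).
\]
We check four ranges, using Lemma~\ref{lem:g}, the identity $2\delta+\kappa=\gamma_2$, and the values in the appendix.
\begin{itemize}
\item Let $1\le Y\le2$. Then $\psi(Y)=\kappa$ and $\psi(X)\ge\kappa(2-Y)$. By convexity, $g(X,Y)\le g(Y+1,Y)\le\gamma_2+\kappa(2-Y)$.
\item Let $2\le Y\le4$. On $[2,5]$ we have $\psi(q)\ge\kappa\operatorname{dist}(q,\{3,5\})$. So $\psi(X)+\psi(Y)\ge\kappa\min(d,2-d)=\kappa d$. Also $g(X,Y)\le g(2+d,2)\le\gamma_2d\le2\delta+\kappa d$.
\item Let $4\le Y\le4.7$. Then $2\delta+\psi(Y)\ge2\delta+0.15\gamma_1>0.082>g(5,4)\ge g(X,Y)$.
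\item Let $Y\ge7.5$. Then $g(X,Y)\le g(8.5,7.5)<2\delta$.
\end{itemize}
In each range $s\ge0$.
\end{proof}

\subsection{The remaining nodes}

The next lemma shows that a child with little to spare has mass close to six times its end symbol. Two such children are too well balanced to cause a deficit.

\begin{lemma}\label{lem:six}
Suppose that $\Sigma\ge0$ at an internal node $B$ and at all nodes below it. Scale so that an end symbol $a$ of $B$ equals $1$. Assume that $4.5\le M_B\le8.5$ and $E:=\Sigma(B)+\rho(a)-\delta<0.025$. Then one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] $|M_B-6|\le0.39+8.2E$;
\item[\textup{(ii)}] $M_B>8.2$ and $E>0.008$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho(a)-\delta\le E<\kappa$, the sibling $Q$ of $a$ is internal, and the mass $m$ of their parent $S$ satisfies
\begin{equation}\label{eq:m}
  |m-3|\le E/\gamma_1,\qquad 2.89<m<3.11 .
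\end{equation}
In particular $S\ne B$. Let $T$ be the sibling of $S$, let $S_1$ be their parent, and put $t:=|m-M_T|$. Let $b\in S$ and $z\in T$ be the symbols next to the cut of $S_1$.

\emph{Step 1: $b\le1$ and $\rho(b)\ge f_1(b)$.}
Let $e$ be the symbol of $Q$ next to $a$. Then $e\ne b$ as symbols, and $M_Q-e\le1$ by Lemma~\ref{lem:split}(i). So $b\le1$. If the parent of $b$ does not contain $e$, it has mass at most $1$, and Lemma~\ref{lem:credit}(i) applies. Otherwise this parent is $Q$. If $Q=(e,b)$, then $\rho(b)=\gamma_1b/2$. If $Q$ has more symbols, then Lemma~\ref{lem:split}(i) at $Q$ gives $b\ge e\ge M_Q-1\ge0.39M_Q$. So again $\rho(b)=\gamma_1b/2$, by \eqref{eq:full}.

\emph{Step 2: if $t>0.39$, then the surplus $s$ of $S_1$ exceeds $0.025$.}
Suppose first that $T$ is the leaf $z$. Then $z\ge m-1$ and $s\ge c(z-1)+\delta z-g(m,z)\ge z-1-g(m,z)$. For $z\le m$ this is at least $0.89-g(2.89,1.89)>0.7$. For $z>m$ it is at least $m-1$.

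Suppose next that $T$ is internal and $M_T>m$. Then $z\ge t>0.39$. Put $z'=\min(z,1)$. Step 1, the Lipschitz bound and \eqref{eq:full} give $\rho(b)+c|b-z|\ge\gamma_1z'/2+c(z-z')$. Also $\rho(z)\ge\delta z$ and $g(M_T,m)\le g(m+z',m)+z-z'$. Hence
\[
  s\ge\gamma_2z'-g(m+z',m).
\]
The right side is concave in $z'\in[0.39,1]$. At the two ends it is at least $0.39\gamma_2-g(2.89,2.5)>0.03$ and $\gamma_2-g(3.89,2.89)>0.03$.

Finally, suppose that $T$ is internal and $M_T=m-t$. Then $0.39<t\le b\le1$. So $\rho(b)\ge\gamma_1t/2$ and $\rho(z)+c|b-z|\ge f_{m-t}(b)\ge f_{m-t}(t)$. Hence
\[
  s\ge\gamma_2t+\min\{\kappa t,\ \gamma_1(4t-m)^+\}-g(m,m-t).
\]
The right side is concave in $t$ on $[0.39,m/4]$ and on $[m/4,1]$. At $t=0.39$, $m/4$ and $1$ it is at least
\[
  0.39\gamma_2-g(2.89,2.5),\qquad 0.72\,\bigl(\gamma_2-g(4,3)\bigr),\qquad \gamma_1-g(2.89,1.89),
\]
respectively. All three numbers exceed $0.025$.

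\emph{Step 3.}
If $B=S_1$, then the surplus of $S_1$ is at most $\Sigma(B)\le E$, so $t\le0.39$ by Step 2. With \eqref{eq:m} and $2/\gamma_1<8.2$ this gives (i).

Otherwise let $S_2$ be the parent of $S_1$. The symbol of $S_1$ next to the cut of $S_2$ lies in $T$. So by Lemma~\ref{lem:split}(i) the sibling of $S_1$ has mass at least $m$. Thus
\[
  M_{S_1}\ge2m-1>4.78,\qquad M_{S_2}\ge M_{S_1}+m .
\]
In the same way, a further ancestor of $a$ inside $B$ would have mass at least $M_{S_2}+M_{S_1}>8.5$. So $B=S_2$.

The lighter child of $B$ has mass less than $3.72$, and the imbalance of $B$ exceeds $1$. By \eqref{eq:node} and Lemma~\ref{lem:local}, the surplus of $B$ is nonnegative. So again the surplus of $S_1$ is at most $\Sigma(B)$, and $t\le0.39$. Therefore $8.5\ge M_B\ge3m-0.39>8.2$. This also gives $3-m>0.036$, so $E>0.008$ by \eqref{eq:m}. Hence (ii) holds.
\end{proof}

\begin{proposition}\label{prop:U2}
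Every node has $\Sigma\ge0$. Consequently $R_F\le U_2(V)$ for every source.
\end{proposition}

\begin{proof}
Suppose that $B$ is a node with $\Sigma(B)<0$ and with as few symbols as possible. Its own surplus is negative. Scale so that $x=1$. By Lemma~\ref{lem:local}, the heavier child $W$ and the lighter child $W'$ are both internal, and $4.7<Y<7.5$. Put
\[
  E_1:=\Sigma(W)+\rho(x)-\delta,\qquad E_2:=\Sigma(W')+\rho(y)-\delta y,\qquad Z:=E_1+E_2+0.95J .
\]
Then $E_1,E_2\ge0$. Since $c-\delta>0.95$, we have $\Sigma(B)\ge Z+2\delta-g(X,Y)$. Hence
\begin{equation}\label{eq:Z}
  Z<g(X,Y)-2\delta\le g(5.7,4.7)-2\delta<0.0242 .
\end{equation}
It follows that $|y-1|<0.026$, that $E_2/y<0.025$, and that $4.5<Y/y<7.8$. Also $4.7<X<8.5$. So Lemma~\ref{lem:six} applies to $W$, and to $W'$ after division by $y$.

Alternative (ii) is impossible for $W'$, because $Y/y<7.8$. For $W$ it would give $Y>7$ and $Z>0.008>g(8,7)-2\delta$, which contradicts \eqref{eq:Z}. So (i) holds for both children, and
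\[
  d\ \le\ |X-6|+6J+|6y-Y|\ \le\ 0.78+6.39J+8.2(E_1+E_2)\ \le\ 0.78+8.2Z .
\]
The function $d\mapsto g(4.7+d,4.7)-2\delta$ is increasing and convex on $[0,1]$. It is negative at $0.78$ and below $0.0242$ at $1$. Therefore
\[
  g(X,Y)-2\delta\ \le\ 0.11\,(d-0.78)^+\ \le\ 0.902\,Z\ \le\ Z,
\]
which contradicts \eqref{eq:Z}. The bound $U_2$ is now \eqref{eq:Sigma} at the root.
\end{proof}

Propositions~\ref{prop:U1}, \ref{prop:U3} and~\ref{prop:U2} together prove Theorem~\ref{thm:fano}.

\section{Lower Bounds and Discussion}\label{sec:disc}

In this section each list is turned into a source by dividing by its mass.

\subsection{Proof of Theorem~\ref{thm:exact}(a) and (b)}

(a) Choose $0<a<b<z$ with $z-a\ge(D-1)(z-b)$. Consider the list that consists of $a$, then $D-1$ copies of $z$, then $D-1$ copies of $b$. Let $M$ be its mass. Before division by $M$ it has $\Pi=z-b$.

Every $D$-ary code for these $2D-1$ symbols has at least $D$ codewords of length at least $2$. So the optimal prefix code has cost $M+a+(D-1)b$. If an alphabetic code has exactly $D$ such codewords, they are consecutive, and their mass is at least $\min\{a+(D-1)z,\ z+(D-1)b\}=a+(D-1)z$. If it has more, their mass is at least $a+(D-1)b+z$, which is larger. So the alphabetic cost exceeds the optimal prefix cost by at least $(D-1)(z-b)$. Theorem~\ref{thm:order} gives equality.

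(b) Take $N$ entries equal to $1$, and insert an entry $\varepsilon$ after each of the last $j$ of them, where $1\le j\le N$. In a full alphabetic tree, the sibling subtree of a leaf $\varepsilon$ contains a neighbor of that leaf, which is an entry $1$. So deleting the leaf and contracting its parent lowers the total depth of the entries $1$ by at least one. After all $j$ deletions that total is still at least $Ns_N$. Hence, as $\varepsilon\to0$,
\[
  \liminf R_A\ge s_N-\lgg N+\frac jN,\qquad\Pi\to\frac{j-1}N,\qquad V\to\frac{2j-1}N .
\]
For $N=\lfloor2^{k+1}\ln2\rfloor$, equations \eqref{eq:sigma} and \eqref{eq:sN} give $s_N-\lgg N=\sigma-O(N^{-2})$. Let $k\to\infty$, with $\varepsilon$ small enough in terms of $N$. The choice $j/N\to t$ gives the first claim, and $j=1$ gives the second. The matching upper bounds are Theorem~\ref{thm:alph}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(c)}

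Call a pair $(v,r)$ \emph{attainable} if it is the limit of $(V,R_F)$ along a sequence of sources whose first and last entries tend to zero. The attainable set is closed. If two sources are each halved and then concatenated, Fano's rule cuts between them. So the set contains the midpoint of any two of its points, and it is convex. It contains $(0,\sigma)$, by the uniform sources with $N$ as above. It contains $(2,2)$, by the lists $(\varepsilon,1,\varepsilon)$.

Let $\bq$ run through a sequence of sources that attains $(v,r)$, and let $\varepsilon\to0$. First consider
\[
  \bigl(\varepsilon,\ 1+2\varepsilon,\ 1,\ \varepsilon,\ (1+\varepsilon)\bq\bigr).
\]
By Lemma~\ref{lem:split}(ii), the root is cut just before the entry $1$, and its term tends to $\gamma_1$. The right child is cut with imbalance zero just before $(1+\varepsilon)\bq$. Each of the two remaining pairs has a term that tends to $1$. So the pair
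\[
  \Bigl(\frac{2+v}3,\ \frac{2+\gamma_1+r}3\Bigr)
\]
is attainable. Iterating this contraction shows that its fixed point $(1,\,1+\gamma_1/2)$ is attainable.

Next consider
\[
  \bigl((1+\varepsilon)\bq,\ \varepsilon,\ 1,\ 1+3\varepsilon,\ 1+3\varepsilon,\ \varepsilon,\ (1+4\varepsilon)\bq\bigr).
\]
By Lemma~\ref{lem:split}(ii), the root is cut between the two entries $1+3\varepsilon$, and its left child is cut just after the entry $1$. These two terms tend to $\gamma_2$ and $\gamma_1$. Both copies of $\bq$ are then cut off with imbalance zero, and two pairs remain, each with a term that tends to $1$. So the pair
\[
  \Bigl(\frac{2+2v}5,\ \frac{2+\gamma_1+\gamma_2+2r}5\Bigr)
\]
is attainable, and so is the fixed point $(\tfrac23,\,\tfrac23+C)$.

The points $(\tfrac23,\tfrac23+C)$ and $(1,1+\gamma_1/2)$ lie on the graph of $U_2$. The points $(1,1+\gamma_1/2)$ and $(2,2)$ lie on the graph of $U_3$. Convexity and Theorem~\ref{thm:fano} give $F=U$ on $[\tfrac23,2]$ and at $0$. On $[0,\tfrac23]$ the function $F$ lies on or above the segment from $(0,\sigma)$ to $(\tfrac23,\tfrac23+C)$. This segment is below $U_2$ by at most $\gamma_2-\sigma<0.06$. \qed

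\subsection{Comparison with the bounds for sorted lists}

A list that first decreases and then increases has $\Pi=0$. So Theorem~\ref{thm:order} contains the classical fact that the order constraint costs nothing for sorted and valley-shaped lists. For a sorted list $V=\pmax-\pmin$, so Theorem~\ref{thm:alph} implies Gallager's bound.

The piece $U_2$ is weaker on sorted lists than the bound $\pmax+C$ of \cite{Szewczyk26} unless $\pmax$ is large or $\pmin$ is a sizable part of it. Its advantage is that it holds in every order. Theorems~\ref{thm:fano} and~\ref{thm:exact} place the best constant $C'$ in a bound $R_F\le V+C'$ for all lists in the interval $[C,\gamma_2]\subset[0.1301,0.1453]$.

Lists of small variation arise, for example, in quantization. Suppose that a positive density of total variation $\tau$ on a bounded interval is quantized into equal cells of width $\Delta$. Then $V\le\tau\Delta$, however many peaks the density has. Keeping the order of the cells costs at most $\tau\Delta/2$ bits over the binary Huffman code, and Fano's rule has redundancy at most $\sigma+4\tau\Delta$.

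\subsection{Open questions}

\begin{enumerate}
\item[(a)] What is $F(v)$ for $0<v<\tfrac23$? We do not claim that the slope $4$ in $U_1$ is optimal.
\item[(b)] Does $R_F\le V+C$ hold for every list?
\item[(c)] Given optimal prefix code lengths, can an alphabetic code that meets the bound of Theorem~\ref{thm:order} be built in linear time?
\end{enumerate}

\appendix[Numerical Inequalities]

Apart from \eqref{eq:consts}, Section~\ref{sec:large} uses the following strict upper bounds. Each can be checked from the definition of $g$ or from the series \eqref{eq:series}.

\begin{center}
\begin{tabular}{@{}ll@{\qquad}ll@{\qquad}ll@{}}
\toprule
value & bound & value & bound & value & bound\\
\midrule
$g(4,3)$ & $0.1035$ & $g(8.5,7.5)$ & $0.0452$ & $g(2.89,2.5)$ & $0.0204$\\
$g(5,4)$ & $0.0804$ & $g(5.7,4.7)$ & $0.0695$ & $g(3.89,2.89)$ & $0.1070$\\
$g(8,7)$ & $0.0482$ & $g(5.48,4.7)$ & $0.0432$ & $g(2.89,1.89)$ & $0.1530$\\
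\bottomrule
\end{tabular}
\end{center}

\end{document}
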